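\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}$\blacksquare$\par\medskip}
\def\EqIM{\text{EqIM}}

\begin{document}
\title{\bf A Short Proof of the Non-Uniqueness\\ of Inverse MDP Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If we know the posterior over action sequences between any two states up to $i$ steps apart, do we also know it for $i+1$ steps? The main non-uniqueness result of Hutter and Hansen says that, for every $i$, we may not. Their construction needs at least $2^i$ states and, for general $i$, appeals to group theory. We give a complete proof in a few lines, using a corridor with a coin toss at its end. It has $i+3$ states and works for any $k\ge2$ actions and any positive policy. Two variations give counter-examples with strictly positive transition matrices: one with invertible matrices, and one with only $O(\sqrt i)$ states. The latter order is optimal.
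\end{abstract}

\begin{keywords}
inverse models; Markov decision processes; identifiability; multi-step models; counter-examples.
\end{keywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let an agent follow a policy $\pi(a|s)$ in a reward-free MDP with $d$ states, $k$ actions, and transition probabilities $p(s'|sa)$. An observer sees where the agent starts and where it is $j$ steps later. The observer's posterior over the $j$ actions taken in between is the \emph{$j$-step inverse model}.

\paragraph{Motivation.}
Inverse models can ignore the parts of the world that the agent does not control, which makes them attractive for planning and representation learning. One would like to learn them for a few short horizons and compute the others, just as a 1-step forward model yields all longer ones. Counting equations and unknowns suggests that horizons 1 and 2 might suffice \cite[Sec.~4]{HH22}.

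\paragraph{Main question.}
\begin{center}\em
Is there an $i$ such that the policy and the inverse models of horizons $1,...,i$\\
always determine the inverse model of horizon $i+1$?
\end{center}
Hutter and Hansen answer no, and deduce that each of the six uniqueness properties (i)--(vi) around which their paper is built can fail \cite[Prop.~5]{HH22}. This is the theorem we reprove. The idea is that a transition probability only shows up in an inverse model once the observer has to weigh two explanations of which one uses that transition and the other does not. A corridor postpones this moment for as long as we like.

\paragraph{Related work.}
The original argument \cite[App.~J]{HH22} starts from two permutation matrices whose $2^j$ products of length $j$ have disjoint supports for each $j\le i$, but not for $j=i+1$. This forces $d\ge2^i$. It then splits the states, replaces the ones by stochastic $2\times2$ blocks, and compares products of these blocks. The permutations are exhibited for $i=2$ and $i=3$. For general $i$ the reader is referred to group theory, without details. A smaller family \cite[App.~I]{HH22} compares MDPs with different supports, so, as the authors explain, it only settles a cross-multiplied variant of the question. We know of no other proof. We keep from \cite{HH22} the plan of hiding a free probability where short inverse models cannot see it, and the observation that action-independent dynamics cancel from inverse models. The permutations and blocks turn out to be unnecessary.

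The closest other examples are those of Levine, Stone and Zhang \cite[Secs.~2.2 and 3.1]{LSZ24}. As in ours, the action matters in a single state, where it selects a branch. Their question is different: whether the multi-step inverse loss of \cite{Lam22} forces an encoder to separate the states of a deterministic latent system. They too find a quadratic horizon, in their case in the diameter.

Our two supplementary sections use three classical devices: embedding weighted automata into stochastic ones \cite{Tur69,Tur75}, creating quadratic delays with cycles of consecutive lengths \cite{Wie50}, and the dimension argument for equivalence of weighted automata \cite{Sch61,Kie20}. We prove what we need of each.

\paragraph{Contents.}
Section~\ref{sec:form} fixes the definitions. Section~\ref{sec:main} contains the entire proof of the theorem. Sections~\ref{sec:pos} and~\ref{sec:size} go beyond it and answer the questions in \cite[Sec.~8]{HH22} on aperiodic MDPs and on the necessary number of states. Section~\ref{sec:conc} concludes.

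%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formalization and Preliminaries}\label{sec:form}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Notation.}
Following \cite{HH22}, let $M^a_{ss'}:=\pi(a|s)p(s'|sa)$ for $a\in\{0,...,k-1\}$, and $M^+:=\sum_aM^a$. For an action sequence $w=a_1...a_j$ of length $|w|=j$, write $M^w:=M^{a_1}\cdots M^{a_j}$. Then $M^w_{st}$ is the probability, starting in $s$, of playing $w$ and arriving in $t$. The $j$-step inverse model is
\begin{align}\label{eq:B}
  B^w_{st} ~:=~ \frac{M^w_{st}}{\sum_{|w'|=j}M^{w'}_{st}} ~=~ \frac{M^w_{st}}{[(M^+)^j]_{st}}.
\end{align}
It is undefined if the denominator is zero. Summing over $a_2,...,a_j$ gives the \emph{first-action} model.

\paragraph{The uniqueness questions.}
Let $W$ describe a second MDP with the same states, actions and policy. We write
\begin{itemize}\itemsep=0ex
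\item $\EqIM(ja)$ if $M$ and $W$ have the same $j$-step inverse model,
\item $\EqIM(j+)$ if $M$ and $W$ have the same $j$-step first-action model.
\end{itemize}
``The same'' includes being undefined for the same pairs $(s,t)$. Since $\EqIM(ja)$ implies $\EqIM(j+)$, the strongest kind of counter-example satisfies the former and violates the latter. We call $(M,W)$ an \emph{$i$-counter-example} if
\begin{align*}
  \EqIM(1a),...,\EqIM(ia)~\text{ hold, \quad but }~\EqIM((i+1)+)~\text{ fails.}
\end{align*}
The six questions, as formalized in \cite[Sec.~2]{HH22}, ask whether the 1-step inverse model determines (i)~$M$, (iii)~the longer inverse models, or (v)~the 2-step first-action model; whether the 1- and 2-step inverse models determine (ii)~$M$ or (iv)~the longer inverse models; and (vi)~whether the 1- and 2-step first-action models determine the 3-step one. We treat $\pi$ as known. A failure for known $\pi$ is also one for unknown $\pi$.

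%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Non-Uniqueness for Every Horizon}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{A corridor and a coin.}
Take states $0,1,...,i$ and two absorbing states $H$ and $T$, any $k\ge2$, and any policy $\pi>0$. In state $0$, action $0$ leads straight to $H$, and every other action leads into a corridor. Elsewhere the action has no effect. The corridor ends with the toss of a coin of bias $\theta\in(0,1)$:
\begin{align*}
  0\xrightarrow{~a=0~}H, \qquad\qquad
  0\xrightarrow{~a\ne0~}1\longrightarrow\cdots\longrightarrow i\longrightarrow
  \begin{cases} H & \text{with probability }\theta,\\ T & \text{with probability }1-\theta.\end{cases}
\end{align*}
The supports of the $M^a$ do not depend on $\theta$, so neither does the set of entries for which \eqref{eq:B} is defined. There are three cases for the start state $s$ and the horizon $j$.

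\paragraph{\boldmath $s\ne0$: the coin cancels.}
Any $t$ reachable in $j$ steps is reached by a unique path $s=s_0,s_1,...,s_j=t$. Hence $M^w_{st}=c\prod_{l=1}^j\pi(a_l|s_{l-1})$, where $c\in\{1,\theta,1-\theta\}$ does not depend on $w$. The factor $c$ cancels in \eqref{eq:B}, so $B^w_{st}$ does not depend on $\theta$.

\paragraph{\boldmath $s=0$ and $j\le i$: the coin is out of reach.}
The toss can only occur in step $i+1$. So no $M^w_{0t}$, and hence no $B^w_{0t}$, depends on $\theta$.

\paragraph{\boldmath $s=0$ and $j>i$: the coin is revealed.}
The agent ends in $H$ with probability $1$ if $a_1=0$, and with probability $\theta$ otherwise. With $\rho:=\pi(0|0)\in(0,1)$, Bayes' rule gives
\begin{align*}
  p(a_1=0\mid s_0=0,\,s_j=H) ~=~ \frac{\rho}{\rho+(1-\rho)\theta},
\end{align*}
which is strictly decreasing in $\theta$.

\medskip
Now let $M$ and $W$ be this MDP with two different biases. The first two cases give $\EqIM(ja)$ for $j\le i$, and the third refutes $\EqIM(j+)$ for $j>i$. Choosing $i=1$ refutes (i,iii,v), and $i=2$ refutes (ii,iv,vi). This completes the proof of

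\begin{proposition}[No fixed horizon suffices]\label{prop:main}
For all $i\ge1$, $k\ge2$, and every positive policy on $i+3$ states, there are $M$ and $W$ with this policy and equal supports such that $\EqIM(ja)$ holds for all $j\le i$, while $\EqIM(j+)$ and $\EqIM(ja)$ fail for all $j>i$. In particular, each of (i)--(vi) can fail.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Strictly Positive Counter-Examples}\label{sec:pos}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Like the examples in \cite[App.~J]{HH22}, the corridor has impossible transitions. It also has absorbing states and singular matrices. None of these features is essential. In the remaining constructions $k=2$ and $\pi\equiv\frac12$.

\paragraph{From weighted graphs to positive MDPs.}
Take a directed graph on $n$ vertices with edge weights in $[0,1]$ that may depend on $a$ and on $\theta\in(0,1)$. Let $X^a$ be its weight matrix, so that $X^w_{uv}$ is the total weight of the walks of length $|w|$ from $u$ to $v$. Fix any strictly positive stochastic $n\times n$ matrix $Y$ and $0<\varepsilon<\min_{uv}Y_{uv}$. On the $2n$ states $(u,\sigma)$ with $\sigma=\pm1$, define
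\begin{align}\label{eq:lift}
  p\big((v,\tau)\,\big|\,(u,\sigma),a\big) ~:=~ \tfrac12\big(Y_{uv}+\varepsilon\sigma\tau X^a_{uv}\big).
\end{align}
These numbers are positive and sum to one over $(v,\tau)$. In a product of two such matrices the mixed terms vanish on summing over the intermediate sign. By induction on $j=|w|$,
\begin{align}\label{eq:liftw}
  M^w_{(u,\sigma)(v,\tau)} ~=~ 2^{-j-1}\big([(Y)^j]_{uv}+\varepsilon^j\sigma\tau X^w_{uv}\big).
\end{align}
Any two values of $\theta$ therefore give an $i$-counter-example, provided that
\begin{itemize}\itemsep=0ex
\item[(A)] for each $j\le i$ and $u,v$, the weight $X^w_{uv}$ with $|w|=j$ is independent of $w$ or independent of $\theta$;
\item[(B)] for $|w|=i+1$ and some $u,v$, we have $X^w_{uv}=f(a_1,\theta)$, where $\frac{y+f(1,\theta)}{y+f(0,\theta)}$ is strictly monotone in $\theta$ for every $y>0$.
\end{itemize}
Indeed, under (A) each posterior \eqref{eq:B} of horizon $j\le i$ is uniform, or is computed from numbers that do not involve $\theta$. The ratio in (B), at $y=[(Y)^{i+1}]_{uv}/\varepsilon^{i+1}$, is the posterior odds of $a_1=1$ against $a_1=0$ between $(u,+1)$ and $(v,+1)$.

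\paragraph{Closing the corridor to a cycle.}
Take the directed cycle $u\to u+1$ on $\mathbb Z_{2i}$. Give the edge leaving $0$ weight $(1+a)/2$, the opposite edge leaving $i$ weight $\theta$, and all others weight $1$. A walk of at most $i$ edges cannot contain both special edges, which gives (A). The walk of $i+1$ edges from $0$ has weight $f(a_1,\theta)=(1+a_1)\theta/2$, and $(y+\theta)/(y+\theta/2)$ is strictly increasing, which gives (B).

The matrix \eqref{eq:lift} acts as $Y$ on vectors of the form $g(v)$, and as $\varepsilon X^a$ on vectors of the form $\tau g(v)$. Here $X^a$ is a permutation matrix with non-zero weights, so \eqref{eq:lift} is invertible whenever $Y$ is. Choosing for $Y$ the average of the identity and the uniform stochastic matrix, we obtain

\begin{proposition}[Full support and full rank do not help]\label{prop:pos}
For every $i\ge1$ there is an $i$-counter-example with $4i$ states and two actions in which all $M^a$ and $W^a$ are strictly positive and invertible.
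\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Size of Counter-Examples}\label{sec:size}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Two short cycles can keep action and coin apart for as long as one long cycle. Up to a constant factor, no construction does better.

\begin{proposition}[The minimal number of states is $\Theta(\sqrt i)$]\label{prop:size}
~
\begin{itemize}\itemsep=0ex
\item[(a)] For every $i\ge1$ there is a strictly positive $i$-counter-example with $4\lceil\sqrt i\,\rceil+6$ states and two actions.
\item[(b)] For any $M$ and $W$ with $d$ states and any number of actions, if $\EqIM(ja)$ holds for all $j<2d^2$, then it holds for all $j$. Hence every $i$-counter-example has $d>\sqrt{i/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $m=\lceil\sqrt i\,\rceil$. We apply \eqref{eq:lift} to a graph on $2m+3$ vertices: a source, a sink, and disjoint directed cycles $\mathbb Z_m$ and $\mathbb Z_{m+1}$. The source has an edge of weight $a$ to vertex $0$ of the first cycle, and one of weight $\theta$ to vertex $0$ of the second. In each cycle, vertex $i-1$ (modulo its length) has an edge to the sink. All edges not leaving the source have weight $1$.

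No edge enters the source, and neither cycle can be reached from the other. So only the source-to-sink entry of $X^w$ can depend on both $w$ and $\theta$. This entry is $0$ for $j=1$, and for $j\ge2$ it is
\begin{align*}
  a_1\cdot[\![\,m\text{ divides }i+1-j\,]\!] ~+~ \theta\cdot[\![\,m+1\text{ divides }i+1-j\,]\!],
\end{align*}
where $[\![\cdot]\!]$ is $1$ for a true statement and $0$ otherwise. For $2\le j\le i$ we have $0<i+1-j<m(m+1)$. As $m$ and $m+1$ are coprime, at most one term is present, which gives (A). For $j=i+1$ the entry is $a_1+\theta$, and $(y+1+\theta)/(y+\theta)$ is strictly decreasing, which gives (B).

(b) By $\EqIM(1a)$, the matrices $M^+$ and $W^+$ have the same support, and hence so do their $j$th powers. Thus $\EqIM(ja)$ is equivalent to
\begin{align}\label{eq:cross}
  M^w_{st}\,[(W^+)^j]_{st} ~=~ [(M^+)^j]_{st}\,W^w_{st} \qquad\text{for all $s,t$ and $|w|=j$.}
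\end{align}
Fix $s$, and use the $s$th rows of these matrices to form the row vector
\begin{align*}
  x(w) ~:=~ \Big(M^w_{s\cdot}\otimes[(W^+)^{|w|}]_{s\cdot}~,~~[(M^+)^{|w|}]_{s\cdot}\otimes W^w_{s\cdot}\Big) ~\in~ \mathbb R^{2d^2},
\end{align*}
where $\otimes$ is the Kronecker product and empty matrix products are the identity. Equation \eqref{eq:cross} says that the two $(t,t)$-coordinates of $x(w)$ agree. This is a linear condition, and it holds for the empty sequence too.

Let $V_j$ be the span of all $x(w)$ with $|w|\le j$. We have $x(wa)=x(w)L^a$ for the block-diagonal matrix $L^a:=\text{Diag}(M^a\otimes W^+,\,M^+\otimes W^a)$, so $V_{j+1}=V_j+\sum_aV_jL^a$. The chain $V_0\subseteq V_1\subseteq\cdots$ therefore stays constant once it fails to grow. Since $\dim V_0=1$, every $x(w)$ lies in $V_{2d^2-1}$. By assumption the linear condition holds on a spanning set of this space, so it holds for all $w$. An $i$-counter-example must consequently have $i\le2d^2-2$.
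\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Summary.}
The non-uniqueness theorem of \cite{HH22} follows from Bayes' rule in an MDP with one decision and one coin toss, placed $i$ steps apart. Variations of this example show that the failure persists for strictly positive, hence irreducible and aperiodic, MDPs. For fixed $d$, on the other hand, the inverse models of horizons below $2d^2$ determine all longer ones, and the quadratic order is necessary.

\paragraph{Open Problems.}
By Proposition~\ref{prop:size}, the largest $i$ that admits an $i$-counter-example with at most $d$ states lies between $d^2/16-O(d)$ and $2d^2-2$. We do not know the right constant. The conjecture in \cite{HH22} that finding an MDP consistent with given inverse models is NP-hard is not addressed here.

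\paragraph{Discussion.}
Proposition~\ref{prop:size}(b) concerns inverse models only. No horizon always determines $M$ itself, since under the uniform policy all strictly positive action-independent dynamics have the same inverse models. Also, our examples are highly structured, so they are consistent with the numerical evidence in \cite{HH22} that two steps suffice for random MDPs.

\begin{small}
\begin{thebibliography}{Lam22}\itemsep=0ex

\bibitem[HH22]{HH22}
M.~Hutter and S.~Hansen.
Uniqueness and complexity of inverse MDP models.
arXiv:2206.01192, 2022. Numbering refers to the version of 2 June 2022.

\bibitem[Kie20]{Kie20}
S.~Kiefer.
Notes on equivalence and minimization of weighted automata.
arXiv:2009.01217, 2020.

\bibitem[Lam22]{Lam22}
A.~Lamb, R.~Islam, Y.~Efroni, A.~Didolkar, D.~Misra, D.~Foster, L.~Molu, R.~Chari, A.~Krishnamurthy, and J.~Langford.
Guaranteed discovery of control-endogenous latent states with multi-step inverse models.
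arXiv:2207.08229, 2022.

\bibitem[LSZ24]{LSZ24}
A.~Levine, P.~Stone, and A.~Zhang.
Multistep inverse is not all you need.
In {\em Reinforcement Learning Conference}, 2024. arXiv:2403.11940.

\bibitem[Sch61]{Sch61}
M.~P.~Sch\"utzenberger.
On the definition of a family of automata.
{\em Information and Control}, 4(2--3):245--270, 1961.

\bibitem[Tur69]{Tur69}
P.~Turakainen.
Generalized automata and stochastic languages.
{\em Proceedings of the American Mathematical Society}, 21:303--309, 1969.

\bibitem[Tur75]{Tur75}
P.~Turakainen.
Word-functions of stochastic and pseudo stochastic automata.
{\em Annales Academiae Scientiarum Fennicae, Series A I Mathematica}, 1:27--37, 1975.

\bibitem[Wie50]{Wie50}
H.~Wielandt.
Unzerlegbare, nicht negative Matrizen.
{\em Mathematische Zeitschrift}, 52:642--648, 1950.

\end{thebibliography}
\end{small}
\end{document}
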